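# Oracle Complexity of Convex Quartic Polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many calls of a second-order oracle are needed to minimize a convex quartic polynomial in $n$ variables. For randomized methods, the answer is $n^{2/11+o(1)}$. The upper bound depends on the accuracy and on the condition number of the quartic part only through logarithms. The lower bound applies to all methods using exact Hessians, and it holds already for halving the initial residual. We also prove that $n^{1/6+o(1)}$ calls of a third-order oracle are enough. Hence, on this class, third-order methods are strictly faster than second-order ones.

## 1 Introduction

**Motivation.** Nesterov [12] proved that a convex quartic polynomial $f$ can be minimized at a linear rate with an absolute contraction factor. Each iteration of his method minimizes a model containing the whole form $T=\frac1{24}D^4f$. If $T$ is replaced by the fourth power of a Euclidean norm, the method becomes a second-order one, but it slows down by the factor $q^{-1/3}$, where $1/q$ is the condition number of $T$. The same paper asks which problem classes should be attributed to methods of a given order. Convex quartic polynomials are the natural test case, since they are the auxiliary problems of third-order methods. What must a second-order method pay on this class if it is not allowed to depend polynomially on $q$? Does the third derivative reduce this price?

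Let $\mathcal P(n,q)$ be the class of convex quartic polynomials on $\mathbb R^n$ with
$$q|h|^4\le T[h]^4\le |h|^4,\qquad h\in\mathbb R^n .$$
The oracle of order $p$ returns the exact values of $f,\nabla f,\dots,D^pf$ at a test point. Denote by $N_p(n,q,\epsilon)$ the smallest number of calls with which a randomized method finds, for every $f\in\mathcal P(n,q)$ and with probability at least $2/3$, a point $x$ such that
$$f(x)-f^*\le\epsilon\,(f(0)-f^*).$$
Computations between the calls are free. We prove that
$$N_2(n,q,\epsilon)=n^{2/11+o(1)},\qquad N_3(n,q,\epsilon)\le n^{1/6+o(1)},$$
whenever $q\le1/n$, $\epsilon\le1/2$ and $\ln\frac1{q\epsilon}=n^{o(1)}$. The exponent comes from a balance. From $K$ Hessians one can learn $T$ with error $\tau\approx n/\sqrt K$, and such an error costs $\tau^{1/5}$ iterations.

General convex polynomials can be minimized in polynomial time by the ellipsoid method [15]. Iteration bounds sublinear in $n$ were obtained for explicitly structured quartic parts. Bullins [3] proved a bound with exponent $1/5$ in the number of fourth powers forming $T$. Jambulapati, Liu and Sidford [8] obtained $\tilde O(n^{1/5})$ linear systems for $\ell_4$-regression by using Lewis weights. Dragomir and Nesterov [7] extended Lewis preconditioning to sums of squares of positive semidefinite quadratic forms. We need no representation of $T$, and our exponent is smaller than $1/5$. On the other hand, our upper bounds count oracle calls only, and some of the auxiliary computations are exponential.

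For deterministic methods, the chain construction of [1] gives a lower bound linear in $n$. Lower bounds for randomized methods usually rely on functions that are flat on open sets, which is impossible for polynomials. Gaussian perturbations were recently used as a substitute by Dorn [6], who obtains a lower bound of $k$ Hessians for smooth convex functions in dimension $O(k^{13})$, and by Zhang et al. [19] for nonconvex first-order problems. We also mask a chain by Gaussian noise, but we have to do so in the optimal dimension $k^{11/2+o(1)}$. In the dimension-free theory of functions with Lipschitz third derivative, the oracles of orders two and three are essentially equivalent [13, 6]. Our bounds show that this equivalence fails in terms of the dimension.

**Contents.** In Section 2, we prove an inequality for convex quartic forms and use it to find good coordinates. In Section 3, we minimize $f$ given an approximation of $T$. Such approximations are constructed from Hessians in Section 4 and from third derivatives in Section 5. Section 6 contains the lower bound.

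**Notation.** We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$ for the spectral and Frobenius norms. The letters $c,C$ denote positive constants. We assume that $n$ is large, since for bounded $n$ the polynomial can be recovered by $O(1)$ calls. The vectors $g,g',g_j,g_j'$ are independent standard Gaussian vectors, except in Section 3.

As in [12], $T[x]$, $T[x,y]$, $T[x]^2$ and $T[x]^3$ are partial contractions of $T$. For a matrix $X$, we put $T[X]_{kl}=\sum_{i,j}T_{ijkl}X_{ij}$. Note that
$$24\,T[x]^2=\nabla^2f(x)+\nabla^2f(-x)-2\nabla^2f(0),\qquad 24\,T[x]=D^3f(x)-D^3f(0).$$
Thus, by polarization, $T[x,y]$ costs $O(1)$ Hessians.

We use two results of [12], Theorem 1 and Corollary 1 (the latter with $\tau=2/5$). The form $T$ is convex, and
$$T[x]^2\succeq0,\qquad (T[x]^2[y]^2)^2\le T[x]^4\,T[y]^4,\qquad (T[x]^3[y])^2\le T[x]^4\,T[x]^2[y]^2. \tag{1.1}$$
For every convex quartic polynomial $f$,
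$$\tfrac1{12}\big(\nabla^2f(x)[h]^2+T[h]^4\big)\le f(x+h)-f(x)-\langle\nabla f(x),h\rangle\le2\big(\nabla^2f(x)[h]^2+T[h]^4\big). \tag{1.2}$$
Finally, let $H\succeq0$, let $0\le\psi_1\le\kappa\psi_2$ be homogeneous functions of degree four with $\kappa\geq1$, and let $\alpha=\frac1{24\kappa}$. Then
$$\langle e,\alpha h\rangle+2\big(H[\alpha h]^2+\psi_1(\alpha h)\big)\le\alpha\Big(\langle e,h\rangle+\tfrac1{12}\big(H[h]^2+\psi_2(h)\big)\Big). \tag{1.3}$$

## 2 Convex quartic forms and random Hessians

**Theorem 1.** *Let $T$ be a convex quartic form with $T[I]\preceq nI$. Then*
$$\|T[X]\|_F\le n\|X\|_F,\qquad \|T[w]\|_F\le\sqrt3\,n|w|. \tag{2.1}$$
*Moreover, with $W=Cn\ln n$, for all $\gamma\in\mathbb R^K$ we have*
$$\mathbb E\Big\|\sum_{j=1}^K\gamma_jT[g_j,g_j']\Big\|\le W|\gamma|,\qquad \mathbb E\Big\|\frac1K\sum_{j=1}^KT[g_j]^2-T[I]\Big\|\le\frac{2W}{\sqrt K}. \tag{2.2}$$

**Proof.** The map $X\mapsto T[X]$ is self-adjoint and vanishes on skew-symmetric matrices. Write a symmetric $X$ in its eigenbasis, with eigenvalues $\lambda_i$. Since $T_{iijj}\ge0$ and $\sum_jT_{iijj}\le n$, we get
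$$|\langle T[X],X\rangle|=\Big|\sum_{i,j}\lambda_i\lambda_jT_{iijj}\Big|\le n\sum_i\lambda_i^2 .$$
This is the first inequality in (2.1).

By (1.1), $\pm2T[a,b]\preceq P:=T[a]^2+T[b]^2$. Testing these relations on $x+y$ and $x-y$ gives
$$4T[a,b,x,y]\le P[x]^2+P[y]^2. \tag{2.3}$$
Let $|w|=1$, $s=\|T[w]\|_F^2$, and $h=T[w,g,g']\in\mathbb R^n$. Then $s=\mathbb E|h|^2=\mathbb E\,T[w,h,g,g']$. Apply (2.3) with $a=tw$, $b=h/t$, $x=g$, $y=g'$. Since $h$ is symmetric in $g$ and $g'$,
$$4s\le2t^2n+2t^{-2}\,\mathbb E\,T[h]^2[g]^2 .$$
We have $h=Ag$ with the symmetric matrix $A=T[w,g']$. By Wick's formula,
$$\mathbb E_g\,T[Ag]^2[g]^2=\langle T[I],A^2\rangle+2\langle T[A],A\rangle\le3n\|A\|_F^2 .$$
Also, $\mathbb E\|A\|_F^2=s$. Taking $t^2=3n$, we obtain $4s\le6n^2+2s$, which proves (2.1).

For matrices $A_i$ of size at most $n^2$, we have [16, Section 4.1]
$$\mathbb E\Big\|\sum_i(g)_iA_i\Big\|^2\le C\ln n\cdot\max\Big\{\Big\|\sum_iA_iA_i^T\Big\|,\Big\|\sum_iA_i^TA_i\Big\|\Big\}.$$
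Let $F(x)$ be the tensor $T[x]$ viewed as an $n\times n^2$ matrix. For $A_i=F(e_i)$, the two sums above have the quadratic forms $\|T[w]\|_F^2$ and $\|T[X]\|_F^2$. Hence $\mathbb E\|F(g')\|^2\le Cn^2\ln n$.

Given the vectors $g_j'$, the first sum in (2.2) is a Gaussian series with matrix variance $\sum_j\gamma_j^2F(g_j')F(g_j')^T$. A second application of the same inequality proves the first bound in (2.2). The second bound follows from Jensen's inequality and the identity
$$T[g]^2-T[g']^2=2\,T\Big[\tfrac{g+g'}{\sqrt2},\tfrac{g-g'}{\sqrt2}\Big].\qquad\square$$

The condition $T[I]\preceq nI$ can be ensured by a change of variables. The next lemma finds an analogue of the Lewis position [9] by a contraction in the spirit of [5].

**Lemma 1.** *For $f\in\mathcal P(n,q)$, $O(\ln^7\frac nq)$ Hessians suffice to find, with probability $0.95$, a linear change of variables after which*
$$T[I]\preceq nI,\qquad \tfrac1{20}|h|^4\le T[h]^4\le n|h|^4. \tag{2.4}$$

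**Proof.** On positive definite matrices, consider the complete metric
$$d(X,Y)=\min\{t:\ e^{-t}X\preceq Y\preceq e^tX\}.$$
Put $\ell=\ln(2\sqrt{n/q})$, $\gamma=\frac1{100\ell}$, and
$$M(X)=\tfrac1nT[X]+\tfrac12X^{-1},\qquad \Phi(X)=M(X)^{-(1-\gamma)}.$$
The map $M$ is nonexpansive. By the Löwner–Heinz inequality, $\Phi$ is a contraction with factor $1-\gamma$.

Let $X_*$ be its fixed point, with extreme eigenvalues $\sigma_-\le\sigma_+$. Test the equation $X_*^{-1/(1-\gamma)}=M(X_*)$ on the corresponding eigenvectors. If $\sigma_+\ge1$, we get $1/\sigma_+\ge q\sigma_+/n$. If $\sigma_-\le1$, we get $1/\sigma_-\le\sigma_++1/(2\sigma_-)$. Thus $d(I,X_*)\le\ell$.

Start from $X_0=I$ and put $X_{t+1}=\hat M_t^{-(1-\gamma)}$. Here $\hat M_t$ is $M(X_t)$ with $T[X_t]$ replaced by the average of $K$ matrices $T[X_t^{1/2}g_j]^2$. As long as $d(\hat M_t,M(X_t))\le\gamma/100$, induction gives
$$d(X_t,X_*)\le\ell+0.01,\qquad d(X_t,\Phi(X_t))\le(1-\gamma)^t+0.02 .$$
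Further, $d(\Phi(X_t),M(X_t)^{-1})=\frac\gamma{1-\gamma}d(\Phi(X_t),I)\le0.03$. Therefore
$$d(M(X_t),X_t^{-1})\le(1-\gamma)^t+0.05. \tag{2.5}$$
In the coordinates $x=X_t^{1/2}y$, this implies $T[I]\preceq3nI$, while $M\succeq I/2$. So (2.2) applies to $T/3$, and step $t$ fails with probability $O(\ln n/(\gamma\sqrt K))$. We make $\lceil3/\gamma\rceil$ steps with $K=C\ell^4\ln^2n$.

In the final coordinates, (2.5) gives $0.4\,nI\preceq T[I]\preceq nI$. Hence $T[h]^4\le|h|^2\langle T[I]h,h\rangle\le n|h|^4$, and by (1.1),
$$0.4\,n|h|^2\le\mathbb E\,T[h]^2[g]^2\le\big(T[h]^4\,\mathbb E\,T[g]^4\big)^{1/2}\le\big(3n^2\,T[h]^4\big)^{1/2}.\qquad\square$$

In Sections 3–5 we assume (2.4).

## 3 Minimization with an approximate norm

We combine the Relaxed Quartic Newton Method of [12] with the damped acceleration of Carmon et al. [4]. We give the details, since the bound must not depend on the size of the Hessians.

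**Lemma 2.** *Suppose that we know $\tau\in[1,n]$, $\kappa\geq 1$, and a norm $\|\cdot\|_\circ$ such that*
$$\kappa^{-1}\|h\|_\circ^4\le T[h]^4+\tau|h|^4\le\|h\|_\circ^4 .$$
*Then the relative accuracy $\epsilon$ can be reached in $O(\kappa\tau^{1/5}\ln n\,\ln\frac n\epsilon)$ calls of the second-order oracle.*

**Proof.** Minimize the lower bound (1.2) at $x=0$, with $T[h]^4$ replaced by $|h|^4/20$. This gives a number $\Delta\ge f(0)-f^*$, and $\Delta\le480n(f(0)-f^*)$ by (1.3). So it suffices to halve a known bound $\Delta$ on the residual in $O(\kappa\tau^{1/5}\ln n)$ calls. Passing to $f(\Delta^{1/4}x)/\Delta$, we assume $\Delta=1$. By (1.2) and (2.4), every point with residual at most one is within distance $4$ of the minimizer $x^*$.

*Proximal step.* Let $f(x)-f^*\le1$, $|x-y|\le9$, and $\eta=n^{-O(1)}$. We claim that $O(\kappa\ln n)$ calls give a point $p$ and an affine function $l\le f$ with gradient $g$ such that
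$$l(y)\ge f(p)+P-\eta,\qquad P:=\tfrac13\tau^{-1/3}|g|^{4/3}. \tag{3.1}$$
Put $F=f+\tau|\cdot-y|^4$, so that $F(x)-F^*=O(\tau)$. Starting from $p=x$, repeatedly add to $p$ the minimizer of
$$\langle\nabla F(p),h\rangle+2\big(\nabla^2F(p)[h]^2+\|h\|_\circ^4\big).$$
By (1.2) and (1.3), each step multiplies $F(p)-F^*$ by at most $1-\frac1{24\kappa}$. We make enough steps to guarantee $F(p)-F^*\le\frac\eta{24(n+1)}$.

Consider the quadratic function
$$\phi(p+h)=f(p)+\langle\nabla f(p),h\rangle+\tfrac1{12}\nabla^2f(p)[h]^2\le f(p+h),$$
and put $\phi_F=\phi+\tau|\cdot-y|^4$. Applying (1.2) to $\tau|\cdot-y|^4$, we get
$$\phi_F(p+h)\ge F(p)+\langle\nabla F(p),h\rangle+\tfrac1{12}\big(\nabla^2F(p)[h]^2+\tau|h|^4\big).$$
So (1.3), with $n+1$ in place of $\kappa$, gives $\min\phi_F\ge F(p)-\eta$. Let $\bar p$ minimize $\phi_F$, let $\rho=|\bar p-y|$, and let $l$ be the tangent to $\phi$ at $\bar p$. Then $|g|=4\tau\rho^3$ and $l(y)=\min\phi_F+3\tau\rho^4$. This proves (3.1).

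*Acceleration.* Put $N=\lceil20\tau^{1/5}\rceil$ and $\lambda=\frac N{500\tau}$, and run the following scheme.

> **Initialization.** Let $x$ be the current point, $z=x$, and $A=0$.
>
> **Repeat $2N$ times.** Find $a>0$ from $a^4=\lambda A'^3$, where $A'=A+a$. Compute $p$ and $g$ satisfying (3.1) for $y=(Ax+az)/A'$. Put $\gamma=\min\{1,A'P/(a^2|g|^2)\}$, with $\gamma=1$ if $g=0$. Replace $A$ by $A+\gamma a$, $z$ by $z-\gamma ag$, and $x$ by the better of $x$ and $p$.

Let $\Psi=A(f(x)-f^*)+\frac12|z-x^*|^2$. Initially, $\Psi\le8$. Note that
$$A'l(y)\le Af(x)+af^*+a\langle g,z-x^*\rangle,\qquad A+\gamma a=(1-\gamma)A+\gamma A' .$$
Hence one step changes $\Psi$ by at most
$$-\gamma A'P+\tfrac12\gamma^2a^2|g|^2+A'\eta\le-\tfrac12\gamma A'P+A'\eta .$$
We always have $\frac14\lambda^{1/4}\le A'^{1/4}-A^{1/4}\le\lambda^{1/4}$. Thus $A'\le16\lambda N^4$, and we can choose $\eta$ so that the errors $A'\eta$ sum to at most one. Then $\Psi\le9$ throughout, which ensures $|x-y|\le9$.

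If $\gamma<1$, then $|g|^{2/3}>A'/(3a^2\tau^{1/3})$, and so
$$\tfrac12\gamma A'P\ge\frac{A'^3}{54\,a^4\tau}>\frac9N .$$
Therefore at least $N$ steps have $\gamma=1$. At the end, $A\ge\lambda N^4/256\ge18$ and $f(x)-f^*\le\frac12$. $\square$

## 4 Second-order methods

The next lemma estimates $T$ uniformly. The first half of the sample is used to construct nets. The second half is used to estimate the increments of $T$ along these nets by medians of means (see [10]).

**Lemma 3.** *Let $C\ln n\le K\le n$ and $\tau=Cn\ln^3n/\sqrt K$. From $O(K)$ Hessians we can find, with probability $0.8$, a convex quartic form $S$ such that $|S[v]^4-T[v]^4|\le\frac\tau2|v|^4$ for all $v$.*

**Proof.** Compute $\Phi_j=T[g_j,g_j']$ for $j\le K$. For $v,w$ in the unit ball, put $X=vv^T-ww^T$ and
$$d(v,w)=\|T[X]\|_F,\qquad \hat d(v,w)^2=\frac1K\sum_j\langle\Phi_j,X\rangle^2 .$$
The pseudometric $\hat d$ is known to the method.

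*Comparison of $d$ and $\hat d$.* We use Mendelson's inequality [11], in the form of [17, Proposition 5.1]. For independent copies $\varphi_j$ of a random vector $\varphi$ and any set $\mathcal A$, with probability at least $1-e^{-9/2}$,
$$\inf_{A\in\mathcal A}\Big(\sum_j\langle\varphi_j,A\rangle^2\Big)^{1/2}\ge\frac{\sqrt K}4\inf_{A\in\mathcal A}\mathbb P\big(|\langle\varphi,A\rangle|\ge\tfrac12\big)-\frac2{\sqrt K}\,\mathbb E\sup_{A\in\mathcal A}\sum_j\varepsilon_j\langle\varphi_j,A\rangle-\frac34 ,$$
where $\varepsilon_j$ are random signs. Take $\varphi=gg'^T$ and
$$\mathcal A=\{T[X]/d(v,w):\ d(v,w)\ge10^4W/\sqrt K\}.$$
For $\|A\|_F=1$, the variable $g^TAg'$ has variance one and fourth moment at most $9$. By the Paley–Zygmund inequality, the probability above is at least $1/16$. Since $|\langle Z,X\rangle|\le2\|Z\|$, the subtracted expectation term is at most $4\cdot10^{-4}\sqrt K$ by (2.2). Consequently, for all $v,w$,
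$$d(v,w)\le100\,\hat d(v,w)+10^4W/\sqrt K. \tag{4.1}$$

*Nets.* The Gaussian process $v\mapsto K^{-1/2}\sum_j\gamma_j\langle\Phi_jv,v\rangle$, with standard Gaussian $\gamma_j$, has canonical metric $\hat d$. By (2.2), with probability $0.98$ its expected supremum is at most $50W$. Then the unit ball has $\hat d$-diameter $O(W)$. By Sudakov's inequality [18, Section 7.4], it has a $\sigma$-net of cardinality $\exp(O(W^2/\sigma^2))$ for every $\sigma$.

Thus, for $\sigma_i=2^{-i}CW$, we can choose $\sigma_i$-nets $\mathcal N_i$ with $\mathcal N_0=\{0\}$ and $\ln|\mathcal N_i|\le4^i$. We use the levels $i\le i_*$, where $i_*$ is the largest integer with $C4^{i_*}\ln n\le K$. Then $\sigma_{i_*}\asymp W\sqrt{\ln n/K}$.

*Increments.* By self-adjointness of $T[\cdot]$,
$$T[v]^4-T[w]^4=\langle T[X],vv^T+ww^T\rangle. \tag{4.2}$$
So, for new vectors $g,g'$, the observable quantity
$$g^T(vv^T+ww^T)g'\cdot\langle T[g,g'],X\rangle$$
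is an unbiased estimate of (4.2), with second moment at most $36\,d(v,w)^2$. Take a new sample of size $K$. For each pair $(v,w)\in\mathcal N_i\times\mathcal N_{i-1}$ with $\hat d(v,w)\le3\sigma_i$, split the sample into $\lfloor C4^i\ln n\rfloor$ equal groups and take the median of the group means.

By (4.1), $d(v,w)=O(\sigma_i)$. By Chebyshev's and Hoeffding's inequalities, the error of the median is
$$O\big(\sigma_i\sqrt{4^i\ln n/K}\big)=O\big(W\sqrt{\ln n/K}\big),$$
except with probability $\exp(-4^{i+1}\ln n)$. So this bound holds for all pairs and levels at once, with probability $1-o(1)$.

Given $v$, choose $v_i\in\mathcal N_i$ with $\hat d(v,v_i)\le\sigma_i$. Let $\hat T(v)$ be the sum of the estimates for the pairs $(v_i,v_{i-1})$, $i\le i_*$. By (4.1) and (4.2), $|T[v]^4-T[v_{i_*}]^4|=O(\sigma_{i_*})$. Since $i_*\le\ln n$, we get $|\hat T(v)-T[v]^4|\le\tau/4$ on the unit ball. Let $S$ be any convex quartic form with the same property. Such a form exists, since $T$ is one. $\square$

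**Theorem 2.** *For $\epsilon\le\frac12$,*
$$N_2(n,q,\epsilon)=O\Big(n^{2/11}\ln^2n\,\ln\frac n\epsilon+\ln^7\frac nq\Big).$$

**Proof.** Apply Lemma 1, and then Lemma 3 with $K=\lceil n^{2/11}\rceil$. The norm defined by $\|h\|_\circ^4=S[h]^4+\frac32\tau|h|^4$ satisfies the condition of Lemma 2 with $\kappa=2$ and $\tau=O(n^{10/11}\ln^3n)$. $\square$

If $T$ is degenerate and a bound on $|x^*|$ is known, we can add a small multiple of $|x|^4$ to $f$, as in [12, Section 6]. This affects only the logarithmic terms.

## 5 Third-order methods

**Theorem 3.** *For $\epsilon\le\frac12$,*
$$N_3(n,q,\epsilon)\le n^{1/6}e^{C\sqrt{\ln n}}\ln\frac1\epsilon+C\ln^7\frac nq .$$

**Proof.** After applying Lemma 1, compute $T[g_j]$ for $j\le K=\lceil n^{1/6}\rceil$. Let $G$ be the matrix with rows $g_j^T$. Then $G\,T[v]^3$ is known for all $v$. The matrix deviation inequality [18, Theorem 9.1.1] states that for any bounded set $\mathcal Y$,
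$$\mathbb E\sup_{y\in\mathcal Y}\big||Gy|-\sqrt K|y|\big|\le C\,\mathbb E\sup_{y\in\mathcal Y}|\langle g,y\rangle| .$$
Take $\mathcal Y=\{T[v]^3/(|v|\sqrt{T[v]^4}):v\ne0\}$. By (1.1) and (2.2), the right-hand side is at most $C\,\mathbb E\|T[g]^2\|^{1/2}=O(\sqrt{n\ln n})$.

Put $\tau=Cn\ln n/K$ and $\varphi(v)=T[v]^4+\tau|v|^4$. With probability $0.9$, for all $v$,
$$|v|\cdot\Big|K^{-1/2}|G\,T[v]^3|-|T[v]^3|\Big|\le|v|^2\sqrt{\tau T[v]^4}\le\tfrac12\varphi(v).$$
Consider the known function $\rho(v)=K^{-1/2}|v|\,|G\,T[v]^3|+\tau|v|^4$. The vector $\frac14\nabla\varphi(v)$ is the sum of $T[v]^3$ and $\tau|v|^2v$, whose inner product is nonnegative. Also, $T[v]^4\le|v||T[v]^3|$ and $4\varphi(v)\le|v||\nabla\varphi(v)|$. Hence
$$\tfrac12\varphi(v)\le\rho(v)\le|v|\,|\nabla\varphi(v)|\le8n|v|^4. \tag{5.1}$$

Define $\|v\|_\rho=\inf\sum_i\rho(v_i)^{1/4}$, over all finite decompositions $v=\sum_iv_i$. Since $\varphi^{1/4}$ is a norm, $\|\cdot\|_\rho$ is a norm with $\|v\|_\rho^4\ge\varphi(v)/2$. Let us prove a reverse inequality.

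Put $\eta=e^{-\sqrt{\ln n}}$. For $v\neq0$, let $w$ minimize $\varphi$ on the ball $|w-v|\le\eta|v|$. Then $|v-w|=\eta|v|$, and $\nabla\varphi(w)$ is a positive multiple of $v-w$. By convexity,
$$\eta|v|\,|\nabla\varphi(w)|=\langle\nabla\varphi(w),v-w\rangle\le\varphi(v).$$
So (5.1) gives $\rho(w)\le2\varphi(v)/\eta$. The remainder $v-w$ satisfies $\varphi(v-w)^{1/4}\le2\varphi(v)^{1/4}$. Apply this construction $j=\lceil\sqrt{\ln n}\,\rceil$ times to the successive remainders, and bound the last one by (5.1). We obtain
$$\|v\|_\rho\le\big(2^j(2/\eta)^{1/4}+\eta^j(8n)^{1/4}\big)\varphi(v)^{1/4}\le e^{C\sqrt{\ln n}}\varphi(v)^{1/4}.$$
It remains to apply Lemma 2 with $\|\cdot\|_\circ=2^{1/4}\|\cdot\|_\rho$ and $\tau=O(n^{5/6}\ln n)$. $\square$

## 6 Lower complexity bound

**Theorem 4.** *For every $\delta>0$ and all sufficiently large $n$,*
$$N_2\big(n,\tfrac1n,\tfrac12\big)\ge n^{2/11-\delta}.$$

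We hide a chain of fourth powers in a Gaussian quartic form. The chain becomes visible only at test points having a large inner product with one of its hidden directions. We show that such points can be found only by moving along the chain, at a bounded number of links per call.

Fix $\delta<\frac1{10}$. From now on, constants may depend on $\delta$. Put
$$k=\lfloor n^{1/(11/2+3\delta)}\rfloor,\quad J=\lceil100/\delta\rceil,\quad F_t=5J(t+1),\quad m=4(F_k+1),\quad r=\Big\lfloor\frac n{m+1}\Big\rfloor,$$
$$\beta=k^{-\delta},\quad R=k^{1/2+\delta},\quad R'=k^{3/2+2\delta},\quad\sigma=\frac\beta{R\sqrt{2r}},\quad\alpha=\sigma R'=\frac k{\sqrt{2r}} .$$
Then $m\asymp k$ and $r\asymp k^{9/2+3\delta}$. Consider a method with test points $x^1,\dots,x^k$, the last of which is its output. We show that it fails with probability $1-o(1)$ on a random function.

### 6.1 The hard function

Split the variables into *blocks* $x_1,\dots,x_{m+1}\in\mathbb R^r$. The remaining variables $z$ enter the objective as $|z|^4$, and we ignore them. *Link* $j\le m$ consists of the blocks $j$ and $j+1$. Let $V_j$ be its space and $\Pi_j$ the projector onto $V_j$.

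We equip the space $\mathrm{Sym}^p(V)$ of symmetric tensors with the Frobenius inner product. Let $\mathcal H_p(a)\in\mathrm{Sym}^p(V)$ be the normalized Hermite tensor. In particular,
$$\mathcal H_1(a)=a,\qquad\mathcal H_2(a)=\frac{aa^T-I}{\sqrt2},\qquad\mathcal H_4(a)[x]^4=\frac{\langle a,x\rangle^4-6\langle a,x\rangle^2|x|^2+3|x|^4}{\sqrt{24}} .$$
We use two standard properties. For standard Gaussian $a$, the coordinates of $\mathcal H_p(a)$ in an orthonormal basis are orthonormal polynomials. For a subspace $E$, the natural isometry $\mathrm{Sym}^4(V)=\bigoplus_p\mathrm{Sym}^p(E)\otimes\mathrm{Sym}^{4-p}(E^\perp)$ gives
$$\mathcal H_4(\xi+w)=\bigoplus_p\mathcal H_p(\xi)\otimes\mathcal H_{4-p}(w),\qquad\xi\in E,\ w\in E^\perp. \tag{6.1}$$

The hidden vector $u=(u_1,\dots,u_{m+1})$ is drawn together with auxiliary variables $\omega=(H_j,v_j)_{j\le m}$, where $H_j\in\mathrm{Sym}^2(V_j)$ and $v_j\in V_j$. Let $\gamma$ be the standard Gaussian measure for $\omega$. Let $\mathcal G$ be the convex set on which all $\|H_j\|$ and $|v_j|$ are at most $3\sqrt r$. With $a_j=\Pi_ju$, the law of $(\omega,u)$ is proportional to
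$$\mathbf 1_{\mathcal G}(\omega)\exp\Big(-\frac{|u|^2}2+\sum_j\Big[\sigma R\langle H_j,\mathcal H_2(a_j)\rangle+\alpha\langle v_j,a_j\rangle-\frac{\beta^2}2|a_j|^2\Big]\Big)\,\gamma(d\omega)\,du. \tag{6.2}$$
For a set $\mathcal J$ of links, define
$$B_j=\frac\beta{\sqrt r}H_j-\beta^2\Pi_j,\quad\Omega_{\mathcal J}=I-\sum_{j\in\mathcal J}B_j,\quad b_{\mathcal J}=\alpha\sum_{j\in\mathcal J}v_j,\quad\nu_{\mathcal J}=N(\Omega_{\mathcal J}^{-1}b_{\mathcal J},\Omega_{\mathcal J}^{-1}).$$
We omit the index when $\mathcal J$ contains all links. On $\mathcal G$, we have $\|I-\Omega_{\mathcal J}\|=O(\beta)$.

**Lemma 4.** *The law (6.2) has the following properties.*

*(a) Given $\omega$, the law of $u$ is $\nu$. With probability $1-o(1)$, we have $r/2\le|u_i|^2\le2r$ for all $i$.*

*(b) Up to $o(1)$ in total variation, given $u$, the variables $H_j-\sigma R\mathcal H_2(a_j)$ and $v_j-\alpha a_j$ are independent standard Gaussians.*

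*(c) For a set of $O(1)$ links, the conditional density of their variables $(H_j,v_j)$ given the other links has norm $O(1)$ in $L^2(\gamma)$.*

**Proof.** The first statement is immediate from (6.2). The blocks of $b$ have norm $O(k)$. By the Neumann series, so do the blocks of $\mu=\Omega^{-1}b$. This gives (a).

Given $u$, the law of $\omega$ is the one in (b), conditioned on $\mathcal G$. If all $|u_i|^2\le2r$, then the shifts have spectral and Euclidean norms $o(\sqrt r)$. So $\mathcal G$ has probability $1-O(me^{-cr})$, which proves (b).

On $\mathcal G$, the logarithm of the density of $\omega$ with respect to $\gamma$ is, up to a constant,
$$-\tfrac12\ln\det\Omega+\tfrac12\langle\Omega^{-1}b,b\rangle-\frac\beta{2\sqrt r}\sum_j\operatorname{tr}H_j .$$
Its gradients in $H_j$ and $v_j$ are $\frac\beta{2\sqrt r}\Pi_j(\Omega^{-1}+\mu\mu^T-I)\Pi_j$ and $\alpha\Pi_j\mu$. Both have Euclidean norm $O(1)$, since $k^2\le\sqrt r$. Now (c) follows from Gaussian concentration. $\square$

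Let $G_j\in\mathrm{Sym}^4(V_j)$ be standard Gaussians, independent of each other and of $(\omega,u)$. Put $Z_j=G_j+\sigma\mathcal H_4(a_j)$. For a large constant $C_1$, define
$$f(x)=\sum_{j=1}^m\Big(\frac1{\sqrt r}Z_j[\Pi_jx]^4+C_1|\Pi_jx|^4\Big)-\frac{\langle u_1,x_1\rangle}{\sqrt r}.$$

**Lemma 5.** *With probability $1-o(1)$, a positive multiple of $f$ belongs to $\mathcal P(n,1/n)$, and every $x$ with*
$$\langle u_{i_0},x_{i_0}\rangle^2\le k^{1+\delta}|x_{i_0}|^2,\qquad i_0=F_k+1, \tag{6.3}$$
*satisfies $f(x)-f^*\ge\frac23(f(0)-f^*)$.*

**Proof.** With probability $1-o(1)$, all $G_j$ have multilinear norm $O(\sqrt r)$, and Lemma 4(a) holds. Put $t_i=(-1)^{i-1}\langle u_i,x_i\rangle/\sqrt r$ and $\lambda=\sigma r^{3/2}/\sqrt{24}\asymp k^{4+\delta}$. Then
$$f(x)=\lambda\sum_j(t_j-t_{j+1})^4+\sum_jQ_j(\Pi_jx)-t_1 .$$
Here $Q_j(z)$ differs from $C_1|z|^4$ by a form of bounded multilinear norm. So, for large $C_1$, it is convex and $|z|^4\le Q_j(z)\le C|z|^4$. The condition number of the quartic part of $f$ is $O(\lambda m)=o(n)$.

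Take $x_i$ parallel to $u_i$, with $t_i=t\,(1-\frac{i-1}m)$. Since $m^4=o(\lambda)$, we get $f(x)\le2\lambda t^4/m^3-t$. Hence
$$f^*\le-\tfrac38m\lambda^{-1/3}=-\tfrac32i_0\lambda^{-1/3}.$$
On the other hand, (6.3) implies $|x_{i_0}|^4\ge\lambda t_{i_0}^4$. By Hölder's inequality, $f(x)\ge\lambda t_1^4/i_0^3-t_1\ge-\frac12i_0\lambda^{-1/3}$. Finally, $f(0)=0$. $\square$

### 6.2 Simulation of the oracle

To the test point $x^t$ we attach the following objects.

- For each block $i$, a unit vector $e_{i,t}$ orthogonal to $e_{i,1},\dots,e_{i,t-1}$, such that $x_i^t\in\operatorname{span}\{e_{i,s}:s\le t\}$. We call $\xi_{i,t}=\langle u_i,e_{i,t}\rangle$ the *overlaps*. Let $E_{j,t}\subset V_j$ be spanned by the $2t$ vectors belonging to link $j$, and let $\xi_{(j)}\in\mathbb R^{2t}$ be their overlaps.
- For each link $j$, a unit matrix $M_{j,t}\in\mathrm{Sym}^2(E_{j,t})$ orthogonal to $M_{j,1},\dots,M_{j,t-1}$, such that $(\Pi_jx^t)(\Pi_jx^t)^T\in\operatorname{span}\{M_{j,s}:s\le t\}$.

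Put $c_{j,t}=\langle M_{j,t},\mathcal H_2(\xi_{(j)})\rangle$. Let $p_{j,l}$ be the coordinates of $\mathcal H_3(\xi_{(j)})$ in the orthonormal monomial basis. Those involving an overlap with index $t$ are *new* at step $t$. We want to maintain the bounds
$$|\xi_{(j)}|^2\le k^{1+\delta},\qquad\sum_{s\le t}c_{j,s}^2\le R^2/4. \tag{6.4}$$
They imply $\sum_lp_{j,l}^2\le R'^2/4$.

We need an adaptive version of Gaussian cloning [2]. Let $H$ be a Gaussian vector with mean $S$ and identity covariance. Let $\theta_1,\theta_2,\dots$ be chosen one after another, with $\sum\theta_s^2\le1/4$. With $\rho_t^2=1-\sum_{s<t}\theta_s^2$ and fresh standard Gaussians $\zeta_t$, put
$$Y_t=\frac{\theta_t}{\rho_t^2}\Big(H-\sum_{s<t}\theta_sY_s\Big)+\Big(1-\frac{\theta_t^2}{\rho_t^2}\Big)^{1/2}\zeta_t. \tag{6.5}$$
Suppose that $\theta_t$ depends on $H$ only through $Y_1,\dots,Y_{t-1}$. Computing covariances, we see by induction that, given the past, $Y_t-\theta_tS$ is standard Gaussian. Moreover, given $Y_1,\dots,Y_t$, the residual $H-\sum_{s\le t}\theta_sY_s$ has law $N(\rho_{t+1}^2S,\rho_{t+1}^2I)$.

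Consider the following game, whose law we denote by $\mathbb P$.

> **Initialization.** Draw $(\omega,u)$ from (6.2). The simulator gets $\omega$. Both the simulator and the method get $u_i$ for $i\le F_0$.
>
> **Step $t=1,\dots,k$.**
> 1. The method chooses $x^t$.
> 2. The simulator observes the overlaps $\xi_{i,t}$, $i>F_{t-1}$.
> 3. Both get $u_i$ for $i\le F_t$.
> 4. For every link $j\ge F_t$, the method receives a matrix $Y_{j,t}$, generated by (6.5) from $H_j$ with coefficient $c_{j,t}/R$. For every new $l$, it also receives a vector $y_{j,l}$, generated by (6.5) from $v_j$ with coefficient $p_{j,l}/R'$. From the first violation of (6.4) on, the coefficients of link $j$ are replaced by zero.

We call it a *violation* if (6.4) fails at some step $t$ for some $j\ge F_t$.

**Lemma 6.** *Every second-order method can play this game so that the probabilities of a violation in the game and with the true oracle of $f$ differ by $o(1)$.*

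**Proof.** Fix a link, and drop its index. The true answer at step $t$ is determined by $u_1$ and by the projections of the tensors $Z$ onto
$$L_t=\mathrm{Sym}^4(E_t)\ \oplus\ \big(\mathrm{Sym}^3(E_t)\otimes E_t^\perp\big)\ \oplus\ \big(\operatorname{span}\{M_s\}_{s\le t}\otimes\mathrm{Sym}^2(E_t^\perp)\big).$$
These spaces increase with $t$. Given $u$ and the past, the projection of $G$ onto $L_t\ominus L_{t-1}$ is standard Gaussian. If $j<F_t$, the method knows $a_j$, so it can generate the new projection of $Z$ itself.

Let $j\ge F_t$. The space $L_t\ominus L_{t-1}$ is the orthogonal sum of three parts:

- a subspace of $\mathrm{Sym}^4(E_t)$;
- a space $N_t\otimes E_t^\perp$, where $N_t\subset\mathrm{Sym}^3(E_t)$ is orthogonal to $\mathrm{Sym}^3(E_{t-1})$;
- the space $M_t\otimes\mathrm{Sym}^2(E_t^\perp)$.

By (6.1), the projections of $Z$ onto the last two parts have the law of suitable orthogonal projections of
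$$\sigma p_l\,a+\text{standard Gaussian}\quad(l\text{ new}),\qquad\sigma c_t\mathcal H_2(a)+\text{standard Gaussian}.$$
Under the law in Lemma 4(b), and before a violation, these are exactly the messages $y_l$ and $Y_t$.

On the first part, the method uses pure noise. The omitted signals are projections of $\sigma\mathcal H_4(\xi_{(j)})$ onto mutually orthogonal subspaces. Up to the first violation, their total squared norm over all links is $O(m\sigma^2k^{4+4\delta})=o(1)$. The same bound holds for the resulting relative entropy, and Pinsker's inequality completes the proof. $\square$

If there is no violation, then $x^k$ satisfies (6.3). So it remains to prove that a violation has probability $o(1)$ under $\mathbb P$.

### 6.3 Comparison with a decoupled game

In the game, the simulator accesses $u$ only through linear observations. Therefore, given $\omega$ and the past, $u$ has the law $\nu$ conditioned on these observations.

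Call an interval $\mathcal I$ of at most $J$ consecutive links *short*. Regard the vectors $e_{i,s}$ as fixed. Let $d_{\mathcal I}(s)$ and $I+C_{\mathcal I}(s)$ be the conditional mean and covariance, under $\nu_{\mathcal I}$, of $(\xi_{i,s})_i$ given the earlier overlaps. Put
$$D_{\mathcal I}(t)=\sum_{s\le t}\big(|d_{\mathcal I}(s)|^2+\|C_{\mathcal I}(s)\|_F^2\big).$$
For the analysis, we make the following checks at step $t$.

- **Check A**, before item 2: $D_{\mathcal I}(t)\le1$ for each short interval with $\min\mathcal I>F_t-2J$.
- **Check B**, before item 3: (6.4) holds for each $j\ge F_t$. Here we put $\mathcal I=\{j\}$.

We also stop if the observed part of $u$ has norm greater than $k^3$. By Lemma 4(a), this has probability $o(1)$.

Fix one check, with its step $t$ and its interval $\mathcal I$. Let $\mathcal W$ consist of $\mathcal I$ and the neighboring links. Define the *decoupled game* $\mathbb Q$ as follows. The variables $(H_j,v_j)$, $j\notin\mathcal W$, keep their joint law. Those with $j\in\mathcal W$ are independent standard Gaussians. Given $\omega$, the vector $u$ has law $\nu_{\mathcal W^c}$. The simulator and the method are unchanged.

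**Lemma 7.** *We have*
$$\mathbb P(\text{this check is the first to fail, and we have not stopped})\le C\,\mathbb Q(\omega\in\mathcal G,\ \text{this check fails})^{1/2}.$$

**Proof.** Consider the likelihood ratio $\Lambda=d\mathbb P/d\mathbb Q$ of $\omega$, the linear observations and the messages, up to the moment of the check. The messages are generated by the same rules in both games. So $\Lambda$ is the product of the density from Lemma 4(c) and the ratios of the Gaussian conditional laws of the linear observations.

All these laws have covariances within $O(\beta)$ of the identity in spectral norm. For two such laws, the second moment of the ratio is at most
$$\exp\big(C\,|\text{difference of means}|^2+C\,\|\text{difference of covariances}\|_F^2\big). \tag{6.6}$$

Let $u^o$ be the observed part of $u$, and let $\Pi$ be the block-diagonal projector onto the unobserved part. Put $B=\sum_{j\in\mathcal J}B_j$. Under $\nu_{\mathcal J}$, the conditional covariance and mean of $\Pi u$ are
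$$\sum_{l\ge0}(\Pi B\Pi)^l\,\Pi,\qquad\sum_{l\ge0}(\Pi B\Pi)^l\,\Pi\,(b_{\mathcal J}+Bu^o).$$
Expand these series into words whose letters are links. A word vanishes unless its consecutive letters are equal or adjacent. Thus the letters of a nonzero word form an interval. There are at most $m3^l$ such words of length $l$. Hence the words whose intervals are not short contribute at most $k^{10}(C\beta)^J=O(k^{-90})$, both to the mean and, in Frobenius norm, to the covariance.

The difference between $\mathbb P$ and $\mathbb Q$ consists of the words meeting $\mathcal W$. There are $O(1)$ short intervals $\mathcal I'$ meeting $\mathcal W$. By the choice of $F_t$, they do not touch the blocks revealed before our check. So the observations of whole blocks contribute only $O(k^{-90})$ to the differences in (6.6).

Now consider an observation of overlaps at step $s$. By inclusion–exclusion, the words with interval exactly $\mathcal I'$ contribute a signed sum of at most four vectors $d_{\mathcal I''}(s)$, with $\mathcal I''\subset\mathcal I'$. The same holds for the covariances. If our check is of type A, then $s\le t-1$, and all these intervals were checked at step $t-1$. If it is of type B, they were checked at step $t$.

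Thus, as long as no check has failed and we have not stopped, the exponents in (6.6) are predictable and sum to $O(1)$. Taking conditional expectations successively, we see that $\Lambda^2$ has $\mathbb Q$-integral $O(1)$ over this event. The lemma follows from the Cauchy–Schwarz inequality. $\square$

### 6.4 The decoupled game

**Lemma 8.** *For every fixed $p$, we have $\mathbb Q(\omega\in\mathcal G,\ \text{the check fails})=O(k^{-p})$, uniformly over the checks and the methods.*

**Proof.** We write $X\prec a$ if $\mathbb Q(\omega\in\mathcal G,\ X>k^\eta a)=O(k^{-p})$ for all fixed $\eta,p>0$. We use hypercontractivity: for Hilbert-valued Gaussian polynomials of bounded degree, the $L^p$ norm is at most $C_p$ times the $L^2$ norm.

*Step 1: independence.* Under $\mathbb Q$, the blocks of $u$ touched by $\mathcal I$ are standard Gaussian, and they are independent of $\omega$ and of the other blocks. The messages of the links in $\mathcal W$ are fresh standard Gaussians whatever the coefficients are, by (6.5) with $S=0$. The other links do not use these blocks. Hence the *transcript*, that is, everything known to the method when it chooses $x^t$, is independent of these blocks.

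Let $\mathcal E$ be the matrix whose $O(k)$ orthonormal columns are the vectors $e_{i,s}$, $s\le t$, of these blocks. Then $\xi=\mathcal E^Tu$ is standard Gaussian and independent of the transcript. Given the transcript, for each $j\in\mathcal I$, the coefficients $c_j=(c_{j,s})_s$ are orthonormal Hermite polynomials of degree two in $\xi$. Therefore
$$|\xi|^2+|c_j|^2+\|\nabla c_j\|_F^2\prec k .$$
This proves the lemma for check B.

For check A, the property of the residual in (6.5) gives
$$H_j=\sum_{0\le s<t}\theta_{j,s}Y_{j,s},\qquad v_j=\sum_{l\ge0}\theta'_{j,l}\,y_{j,l},\qquad j\in\mathcal I .$$
Here $Y_{j,0}$ and $y_{j,0}$ are standard Gaussians independent of $\xi$ and of the transcript. The vectors $\theta_j$ and $\theta_j'$ have unit norm, and their other entries are the coefficients used by the simulator.

Let $\chi:\mathbb R_+\to[0,1]$ be smooth, equal to $1$ on $[0,\frac12]$ and to $0$ on $[\frac34,\infty)$. Put $\bar z=\chi(|z|)z$ and $\Theta(z)=(\sqrt{1-|\bar z|^2},\bar z)$. Outside an event of probability $O(k^{-p})$ for every $p$,
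$$\theta_j=\Theta(c_j/R),\qquad\theta_j'=\Theta(p_j/R'),$$
where $c_j$ and $p_j$ contain the coefficients of the steps before $t$. We use these formulas when regarding $H_j$ and $v_j$ as smooth functions of $\xi$. Note that $\|\nabla\theta_j\|_F$ is $O(1)$ in every $L^p$.

*Step 2: reduction to three estimates.* Put $\Sigma=\Omega_{\mathcal I}^{-1}$, $\Delta=\mathcal E^T(\Sigma-I)\mathcal E$ and $\mu=\mathcal E^T\Sigma b_{\mathcal I}$. For a set $S$ of steps, let $P_S$ be the projector onto the corresponding coordinates of $\xi$. We will show that, for every fixed partition of $\{1,\dots,t\}$ into intervals $S$,
$$\|\Delta\|_F\prec\beta,\qquad|\mu|\prec\beta,\qquad\sum_S|\Delta P_S\xi|^2\prec\beta^2. \tag{6.7}$$
Denote the coordinates of step $s$ by the index $s$, and the earlier ones by the index $<$. Gaussian conditioning gives
$$d_{\mathcal I}(s)=\mu_s+\Delta_{s,<}\,\xi_<-\Delta_{s,<}(I+\Delta_{<,<})^{-1}(\Delta_{<,<}\,\xi_<+\mu_<),\qquad\|C_{\mathcal I}(s)\|_F\le2\|\Delta_{s,\cdot}\|_F .$$
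Each interval $[1,s)$ is a disjoint union of $O(\ln k)$ dyadic intervals. Hence both $\sum_s|\Delta_{s,<}\xi_<|^2$ and $\max_s|\Delta_{<,<}\xi_<|^2$ are at most
$$C\ln k\sum_{S\text{ dyadic}}|\Delta P_S\xi|^2 .$$
So (6.7) implies $D_{\mathcal I}(t)\prec\beta^2=k^{-2\delta}$, which proves the lemma.

*Step 3: the first two estimates.* First, let $H_j$, $j\in\mathcal I$, be independent standard Gaussians. We cut $\Sigma$ off smoothly where some $\|H_j\|>6\sqrt r$, which causes only exponentially small errors. We claim that
$$\|\mathbb E\Sigma-I\|=O(1/r). \tag{6.8}$$
By orthogonal invariance, $\mathbb E\Sigma$ is block diagonal and equals a scalar $z_i$ on block $i$. Gaussian integration by parts gives
$$\frac\beta{\sqrt r}\,\mathbb E[H_j\Sigma]=\frac{\beta^2}{2r}\,\mathbb E\big[\operatorname{tr}(\Pi_j\Sigma)\,\Pi_j\Sigma+\Pi_j\Sigma\Pi_j\Sigma\big].$$
The variable $\operatorname{tr}(\Pi_j\Sigma)$ is an $O(1)$-Lipschitz function of the $H_j$, so its variance is $O(1)$. Taking expectations in $\Omega_{\mathcal I}\Sigma=I$, we obtain
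$$z_i-1=\beta^2z_i\sum_j\Big(\frac{z_j+z_{j+1}}2-1\Big)+O(1/r),$$
where the sum is over the links $j\in\mathcal I$ containing block $i$. Since $\beta=o(1)$, this implies (6.8).

Now let $Y=(Y_{j,s})_{j\in\mathcal I,\,s\ge1}$. Let $\mathcal Y$ be the convex set where $\|\sum_{s\ge1}z_sY_{j,s}\|\le3\sqrt r\,|z|$ for all $j$ and $z$. It has probability $1-O(e^{-cr})$. We also restrict all integrals to the event $\max_j\|Y_{j,0}\|\le3\sqrt r$. Then $\|\Sigma\|\le2$ for all $\xi$.

For the moment, fix the *parameters*: the matrix $\mathcal E$, and the matrices $M_{j,s}$ written in the coordinates $\xi$. Define
$$\Gamma(Y)=\big\|\,\|\Delta\|_F+\|\nabla_\xi\Delta\|_F\,\big\|_{L^p(\xi,Y_{\cdot,0})} .$$
With $A=\frac\beta{\sqrt r}\sum_jH_j$, we have $\partial_a\Delta=\mathcal E^T\Sigma\,(\partial_aA)\,\Sigma\mathcal E$.

For fixed $\xi$ and Gaussian $Y$, the matrices $H_j$ are standard Gaussians. They are independent of the $\partial_aH_j$, because $\partial_a\theta_j\perp\theta_j$. Each entry of $\Delta$ is an $O(r^{-1/2})$-Lipschitz function of the $H_j$, with mean $O(1/r)$ by (6.8). Given the $H_j$, each entry of $\partial_a\Delta$ is a centered Gaussian with variance $O(\sum_j|\partial_a\theta_j|^2/r)$. Hence the median of $\Gamma$ is $O(k/\sqrt r)=O(\beta)$.

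Next, perturb $Y$ in a direction $\dot Y$ of unit Euclidean norm. The polynomial $\sum_sc_{j,s}\dot Y_{j,s}$ and its gradient have $L^2$ norms at most $\sqrt2$, by orthonormality. So $\|\dot H_j\|_F$ and $\|\nabla_\xi\dot H_j\|_F$ are $O(1/R)$ in every $L^p$. For the gradient, the event $|c_j|>R/2$ makes a negligible contribution. Further,
$$\dot\Delta=\mathcal E^T\Sigma\dot A\Sigma\mathcal E,\qquad\partial_a\dot\Delta=\mathcal E^T\Sigma\big(\partial_a\dot A+\dot A\,\Sigma\,\partial_aA+\partial_aA\,\Sigma\,\dot A\big)\Sigma\mathcal E,$$
and $\sum_a\|\partial_aA\|^2\le C\sum_j\|\nabla\theta_j\|_F^2$. By Hölder's inequality, $\Gamma$ is Lipschitz on $\mathcal Y$ with constant $O(\beta/(R\sqrt r))$.

The parameters are described by $O(rk+k^3)=O(rk)$ bounded real numbers, and $\Gamma$ is $k^{O(1)}$-Lipschitz in them. Apply Gaussian concentration to a Lipschitz extension of $\Gamma$, and take a union bound over a net of $\exp(O(rk\ln k))$ parameter values. With probability $1-O(e^{-cr})$, simultaneously for all parameters,
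$$\Gamma(Y)\le C\beta+\frac{C\beta}{R\sqrt r}\sqrt{rk\ln k}=O(\beta). \tag{6.9}$$
In particular, this holds for the parameters chosen by the method. Since $\xi$ and $Y_{\cdot,0}$ are independent of the transcript, and $p$ is arbitrary, Markov's inequality gives $\|\Delta\|_F\prec\beta$.

For $\mu$, fix $Y\in\mathcal Y$, and regard $\|\mu\|_{L^p(\xi,Y_{\cdot,0},y_{\cdot,0})}$ as a function of the Gaussian vectors $(y_{j,l})_{l\ge1}$. For fixed parameters, its median is $O(\alpha\sqrt k)=O(\beta)$, since the $v_j$ are standard Gaussians given $\xi$. By orthonormality of the $p_{j,l}$, its Lipschitz constant is $O(\alpha/R')=O(\beta/(R\sqrt r))$. The same union bound gives $|\mu|\prec\beta$.

*Step 4: the third estimate.* We use Meyer's inequality [14, Proposition 1.5.7]. For smooth Hilbert-valued functions $U=(U_a)_a$ of a standard Gaussian vector $\xi$,
$$\Big\|\sum_a(\xi_aU_a-\partial_aU_a)\Big\|_{L^p}\le C_p\big\|\,\|U\|_F+\|\nabla U\|_F\,\big\|_{L^p},$$
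where $C_p$ does not depend on the dimensions. Let $U_a$ be the family, indexed by $S$, of the $a$th columns of the matrices $\Delta P_S$. By (6.9), it remains to prove $\sum_S|w_S|^2\prec\beta^2$ for the divergence terms
$$w_S=\frac\beta{\sqrt r}\,\mathcal E^T\Sigma\sum_{j\in\mathcal I}\sum_{s\ge0}Y_{j,s}\,\Sigma\mathcal EP_S\nabla\theta_{j,s}.$$
Fix $j$ and drop this index. The term $s=0$ satisfies
$$\sum_S|Y_0\Sigma\mathcal EP_S\nabla\theta_0|^2\le Cr|\nabla\theta_0|^2\prec r .$$
For $s\ge1$, we may replace $\nabla\theta_s$ by $\nabla c_s/R$. Put $z_{S,s}=\Sigma\mathcal EP_S\nabla c_s/R$. Then $\sum_{S,s}|z_{S,s}|^2\prec1$.

Now we condition on $(\omega,u)$ and use the order of the game. The vector $\mathcal EP_S\nabla c_s$ involves only $M_s$ and the directions and overlaps of the steps up to $s$. So $z_{S,s}$ is determined before the noise $\zeta_s$ in (6.5) is drawn. Split $Y_s$ into the two terms of (6.5).

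On $\mathcal G\cap\mathcal Y$, the first term has spectral norm $O(\sqrt r\,|\theta_s|)$. Its contribution to $\sum_S|\sum_{s\geq 1}Y_sz_{S,s}|^2$ is at most
$$Cr\sum_S\Big(\sum_s|\theta_s|\,|z_{S,s}|\Big)^2\le Cr\sum_{S,s}|z_{S,s}|^2\prec r .$$
The second term gives a martingale with values in the Hilbert space of families indexed by $S$. Its quadratic variation is at most $\max_s\|\zeta_s\|^2\sum_{S,s}|z_{S,s}|^2$, which is $O(r)$ in every $L^p$. By Burkholder's inequality, its squared norm is also $\prec r$. Thus $\sum_S|w_S|^2\prec\beta^2$, and (6.7) is proved. $\square$

**Proof of Theorem 4.** There are $O(k^2)$ checks. By Lemmas 7 and 8, a violation has probability $o(1)$ in the game. By Lemma 6, the same is true with the true oracle. Then, by Lemma 5, with probability $1-o(1)$ the normalized function lies in $\mathcal P(n,1/n)$ and the output does not halve the residual. Hence some function of this class defeats the method, and
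$$N_2(n,\tfrac1n,\tfrac12)\ge k\ge n^{2/11-\delta}.\qquad\square$$

## 7 Conclusion

Theorems 2 and 4 show that the second-order complexity of convex quartic polynomials has exponent $2/11$. In particular, no second-order method can have the dimension-free rate of the Damped Quartic Newton Method of [12]. Theorem 3 shows that the third derivative reduces the complexity by a factor of at least $n^{1/66-o(1)}$.

Two questions remain open. We do not know the exact exponent for the third-order oracle. We also do not know whether the exponent $2/11$ can be attained with polynomial work between the calls.
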